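# Quadratic problems subject to a discrete convexity constraint in the plane can be solved in almost quadratic time

Claude

*Autonomous unpublished manuscript*

**Summary.** We minimize a quadratic function over the restrictions of convex functions to $N$ points of the plane. The points have $L$-bit integer coordinates, the data are suitably bounded, and the Hessian has a given sparse factor and a condition number of order at most $N$ after diagonal scaling. We give a randomized algorithm which returns an admissible vector within $2^{-L}$ of the minimizer in $O(N^{2+\varepsilon}L^c)$ operations of exact real arithmetic. This covers bivariate convex regression, and the $H^1$ and $H^1_0$ projection problems of Carlier, Lachand-Robert and Maury on quasiuniform meshes of a convex polygon. On a grid, up to the factor $N^\varepsilon L^c$, the whole solution costs as much as one pass through the list of constraints.

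*Mathematics Subject Classification:* 65K10, 90C51, 68Q25

## 1 Introduction

Let $X=\{x_1,\dots,x_N\}$ be a set of distinct points of the plane, not all on a line. We write $\mathcal C_X\subset\mathbb R^N$ for the cone of restrictions to $X$ of convex functions on $\mathbb R^2$. The convex functions that are nondecreasing in both variables give a subcone $\mathcal C_X^\uparrow$. For $\mathcal C=\mathcal C_X$ or $\mathcal C=\mathcal C_X^\uparrow$, we study

$$\min_{u\in\mathcal C}J(u),\qquad J(u)=\tfrac12(Au,u)+(b,u).\tag{1}$$

A first example is the scheme of Carlier, Lachand-Robert and Maury [3] for variational problems over convex functions. There $X$ is the set of nodes of a mesh and $A$ is a finite element matrix. A second example is least squares convex regression [18], where $X$ is the design and $A$ is the identity.

Let $D$ be the diagonal part of $A$. We assume that, for an integer $L\ge\log_2N$,

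$$X\subset\{1,\dots,2^L\}^2,\quad |b_i|\le2^L,\quad 2^{-L}\le D_{ii}\le2^L,\quad \frac{D}{LN}\preceq A\preceq LD,\tag{2}$$

and that $A=B^TB$ for a given matrix $B$ with at most $LN$ nonzero entries. Then (1) has a unique solution $\bar u$.

**Theorem 1** *For every $\varepsilon>0$ there is a randomized algorithm which, under these assumptions, returns with probability at least $1-1/N$ a vector $u\in\mathcal C$ with $|u-\bar u|\le2^{-L}$. It performs at most $C_\varepsilon N^{2+\varepsilon}L^c$ operations, where $c$ is an absolute constant.*

An operation is an exact arithmetic operation, comparison or square root, or a draw of a uniform, Gaussian or Poisson variable. Fast matrix multiplication is not used, and the points need not be evenly distributed. Section 6 applies the theorem to finite element problems, including the monopolist's problem of Rochet and Choné [17].

The authors of [3] identified the irredundant inequalities defining $\mathcal C_X$ and solved (1) by Uzawa's method, without a bound on the number of iterations. On a square grid there are of order $N^2$ such inequalities [13]. Much later work therefore replaces the cone by an approximation [1, 12, 14]. Mirebeau [13] selects the constraints on a grid adaptively, and shows that $O(N\log^2N)$ of them suffice for a given convex function, on average over grid orientations. Senapati and Blanchet [19] keep only nearest neighbour constraints and obtain statistical guarantees for random designs.

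The best worst-case bounds that we know for solving (1) to high accuracy come from general optimization. Up to factors polynomial in $L$, cutting plane methods need $N^3$ operations [7]. For a linear objective over the same constraints, the method of Lee and Sidford [8, 9] needs $N^{5/2}$. Theorem 1 lowers the exponent to $2+\varepsilon$. We do not know whether $2$ is optimal, and we make no claim about rounding errors or practical speed.

### 1.1 Notations

As in [6, 18], we attach a slope $p_i\in\mathbb R^2$ to each point. The unknown becomes $z=(u_i,p_i)_i\in\mathbb R^n$, with $n=3N$. Put

$$\pi_i(x)=u_i+p_i\cdot(x-x_i),\qquad s_{ij}(z)=u_j-\pi_i(x_j).$$

The *constraints* are the linear forms $s_{ij}$ with $i\ne j$. If $\mathcal C=\mathcal C_X^\uparrow$, we add the $2N$ coordinates of the slopes, called *sign constraints*. A generic constraint is written $s_e$. The cone $Z=\{z:s_e(z)\ge0\text{ for all }e\}$ projects onto $\mathcal C$. At an *interior* point, where all $s_e(z)>0$, we set

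$$a_e=\nabla s_e/s_e(z).$$

Thus $(a_e,d)$ is the relative change of $s_e$ under a displacement $d$.

By (2), $|\bar u|\le2^{O(L)}$. Given $\bar u$, the admissible slopes at $x_i$ form a polygon with at least one vertex, and this vertex has size $2^{O(L)}$ by Cramer's rule. Let

$$f_0(z)=J(u)+2^{-c_0L}\sum_i|p_i|^2.$$

For a large absolute constant $c_0$, strong convexity of $J$ shows that the $u$-component of the minimizer of $f_0$ on $Z$ is within $2^{-L-1}$ of $\bar u$. It suffices to approximate this minimizer.

Fix $\gamma\in(0,1)$, and put

$$M=NL,\qquad K=\lceil M^\gamma L\rceil\le M^2.$$

Constants $C$ depend only on $\gamma$, while the exponents in $K^{O(1)}$ are absolute. The symbol $o(\cdot)$ refers to $M\to\infty$. Increasing $L$ if necessary, we assume that $M$ is large in terms of $\gamma$. In particular, factors $C(\log M)^C$ are smaller than $M^\gamma$. "With high probability" means with failure probability $O(M^{-50})$, conditionally on the past.

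Finally, $\|d\|_R^2=(Rd,d)$, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and product.

### 1.2 Approach

We use an interior point method with about $N^{1/2}$ iterations, each costing about $N^{3/2}$ operations. There are two difficulties.

First, an iteration cannot inspect all the constraints. The weighted path following of [8], which builds on Vaidya's volumetric barrier [23], keeps a weight for each of them. We also use leverages to decide where weight is needed, but we add weight only to a random sample of about $N$ constraints per iteration. A potential function shows that the others remain satisfied.

Second, the constraints couple all pairs of points, so methods for programs with small separators [5] do not apply directly. However, the current iterate defines a planar triangulation. We show that a constraint crossing one of its edges is a bounded combination of constraints that involve a few points attached to this edge. This gives a preconditioner which can be factored by nested dissection [10]. The attached points play the role of the portals of planar distance oracles [21], and the comparison of matrices follows support theory [2].

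## 2 A sparse generating family of constraints

Consider a rooted tree with a set $V(\Pi)\subset\{1,\dots,N\}$ at each node $\Pi$. Suppose that each index $i$ has a designated leaf $\Pi_i$ with $i\in V(\Pi_i)$.

An *extension* of $d=(d_i)_i\in(\mathbb R^3)^N$ assigns a triple $d_i^\Pi$ to each node $\Pi$ and each $i\in V(\Pi)$. We require that a parent and its child agree on their common indices, and that $d_i^{\Pi_i}=d_i$. Copies of an index in disconnected parts of the tree may differ.

A *local constraint* is a pair $(\Pi,e)$ such that both indices of $e$ lie in $V(\Pi)$. A sign constraint on $p_i$ is local at $\Pi_i$.

**Theorem 2** *Given an interior point $z$, one can construct such a tree in $NK^{O(1)}$ operations, with*

$$2N+\sum_\Pi|V(\Pi)|^2\le K^3N,\tag{3}$$

*and with the following property. For each constraint $e$, one can find in $N^{1/2}K^{O(1)}$ operations at most $C$ local constraints, and coefficients with $\sum|\theta^e_{\Pi,e'}|\le C$, such that*

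$$(a_e,d)=\sum_{(\Pi,e')}\theta^e_{\Pi,e'}\,(a_{e'},d^\Pi)\tag{4}$$

*for every $d$ and every extension of $d$.*

Let $\varphi$ be the convex function on $\operatorname{conv}X$ whose graph is the lower convex hull of the points $(x_i,u_i)$. Since $z$ is interior, all these points are vertices of the hull. Triangulating its faces gives a triangulation $\mathcal T$ with vertex set $X$, on whose triangles $\varphi$ is affine. The theorem rests on the following lemma.

**Lemma 1** *To each edge $[x_k,x_l]$ of $\mathcal T$ one can attach $O(L)$ indices, called its portals and including $k$ and $l$, with the following property. Suppose that $i\ne j$ are not portals of the edge and that $[x_i,x_j]$ meets it. Then, for some portal $m$, the vector $a_{ij}$ is a linear combination of*

$$a_{mi},\ a_{mj},\ a_{ik},\ a_{il},\ a_{mk},\ a_{ml},$$

*with coefficients whose absolute values sum to at most $9$. Terms with two equal indices are omitted.*

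*Proof.* For $y=(1-\sigma)x_k+\sigma x_l$ and any index $m$, define the linear form $s_{my}=(1-\sigma)s_{mk}+\sigma s_{ml}$. Its value at $z$ is $\varphi(y)-\pi_m(y)\ge0$. For each

$$\sigma_0\in\{2^{-\nu},\,1-2^{-\nu}:1\le\nu\le2L+1\},$$

take as a portal an index minimizing this value at $\sigma=\sigma_0$. Add $k$ and $l$.

Choose a common point $y=(1-t)x_i+tx_j$ of the two segments. No vertex lies inside an edge, so $0<t<1$. If the segments are collinear, we may take $y=x_k$. Otherwise $\sigma$ is a quotient of integers of size at most $2^{2L+1}$. Hence either $\sigma\in\{0,1\}$, or for some $\sigma_0$ both $\sigma/\sigma_0$ and $(1-\sigma)/(1-\sigma_0)$ lie in $[\frac12,2]$. In all cases there is a portal $m$ with

$$s_{my}(z)\le4s_{iy}(z)\le4t\,s_{ij}(z).$$

The second inequality follows from the convexity of $\varphi-\pi_i$.

Because $\pi_m-\pi_i$ is affine, we have the identity of linear forms

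$$t\,s_{ij}=t\,s_{mj}+(1-t)s_{mi}+s_{iy}-s_{my}.$$

At $z$, the absolute values of the terms on the right sum to $t\,s_{ij}+2s_{my}\le9t\,s_{ij}$. Expand $s_{iy}$ and $s_{my}$, and divide by $t\,s_{ij}(z)$. □

*Proof of Theorem 2.*

*Step 1: the tree.* The nodes are sets of triangles, and the root is $\mathcal T$. A node with at most $K$ triangles is a leaf.

The dual graph of any other node $\Pi$ is planar and has degree at most three. By the separator theorem of Lipton and Tarjan [11], we can delete $\kappa(\Pi)=O(\sqrt{K|\Pi|})$ of its edges so that each component has at most $|\Pi|/K$ triangles. These components are the children of $\Pi$. For a leaf put $\kappa(\Pi)=0$. The depth of the tree is at most $C$.

A *boundary edge* of $\Pi$ is an edge shared by a triangle in $\Pi$ and a triangle outside $\Pi$. For each $i$, fix a triangle with vertex $x_i$, and say that $i$ *belongs* to the nodes containing this triangle. Let $\Pi_i$ be the leaf among them. We let $V(\Pi)$ consist of:

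- the indices in the parent's set that belong to $\Pi$;
- the portals of the boundary edges of $\Pi$ and of its children;
- all indices belonging to $\Pi$, if $\Pi$ is a leaf.

If $i\in V(\Pi)$ belongs to $\Pi$, it is inherited all the way down to $\Pi_i$. In that case $d_i^\Pi=d_i$ in every extension.

*Step 2: the sizes.* Let $\partial(\Pi)$ be the number of boundary edges. Its sum over the children of $\Pi$ is $\partial(\Pi)+2\kappa(\Pi)$. Write $\|\cdot\|_{(j)}$ for the Euclidean norm over the nodes of depth $j$. Then

$$\|\kappa\|_{(j)}\le C\sqrt{KN},\qquad\|\partial\|_{(j+1)}\le\|\partial\|_{(j)}+2\|\kappa\|_{(j)},$$

so $\|\partial\|_{(j)}\le C\sqrt{KN}$ at every depth.

Each inherited index goes to a single child, and at most $3K$ indices belong to a leaf. The norm of $\Pi\mapsto|V(\Pi)|$ therefore increases by at most $CL\sqrt{KN}$ per level. This gives $\sum|V(\Pi)|^2\le CL^2KN$, and (3) follows.

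The construction needs a convex hull in $\mathbb R^3$, planar separators, and $O(NL)$ point locations in the upper envelope of the $\pi_i$. Its cost is $NK^{O(1)}$.

*Step 3: the representation.* If $j$ belongs to $\Pi$ and $i$ does not, then $[x_i,x_j]$ meets a boundary edge of $\Pi$. Indeed, by connectedness, some point of the segment lies both in a triangle of $\Pi$ and in a triangle outside $\Pi$. The triangles containing that point are connected through edges containing it.

We claim that (4) holds for the pairs $(i,j)$ and $(j,i)$ whenever $i\in V(\Pi)$ and $j$ belongs to $\Pi$, with the left side evaluated on $d_i^\Pi$ and $d_j$. We argue upwards from the leaves.

If $j\in V(\Pi)$, the constraint is already local. This covers the leaves. Otherwise, let $\Pi'$ be the child to which $j$ belongs. If $i\in V(\Pi')$, the claim for $\Pi'$ applies.

In the remaining case, $i$ does not belong to $\Pi'$, and neither index is a portal of a boundary edge of $\Pi'$. Apply Lemma 1 to such an edge meeting $[x_i,x_j]$. The indices $k,l,m$ lie in $V(\Pi)\cap V(\Pi')$. The resulting constraints that involve $j$ are covered by the claim for $\Pi'$, and the others are local at $\Pi$. This proves the claim.

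For an arbitrary pair, take the lowest node $\Pi$ to which both indices belong. If one of them lies in $V(\Pi)$, use the claim. Otherwise, apply Lemma 1 to a boundary edge of the child to which $j$ belongs. Each resulting constraint is local at $\Pi$ or is covered by the claim.

Each level multiplies the number of terms by at most $6$ and the sum of absolute coefficients by at most $9$. A crossing edge is found by scanning at most $C\sqrt{KN}$ boundary edges. □

## 3 Linear systems and sampling

### 3.1 Linear systems

**Proposition 1** *Let $z$ be interior, let $P$ be a positive multiple of $\nabla^2f_0$, and let $R=P+\sum c_ea_ea_e^T$ with $c_e\ge0$. Assume that at most $N^{3/2}K^{O(1)}$ coefficients are nonzero, that $\sum c_e\le NK^{O(1)}$, and that*

$$\|a_e\|_{R^{-1}}\le K\quad\text{for every constraint }e.\tag{5}$$

*Then, with high probability, a system with matrix $R$ can be solved to relative error $M^{-100}$ in the norm $\|\cdot\|_R$, using $N^{3/2}K^{O(1)}$ operations.*

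*Proof.* We first sparsify, as in [20]. Keep each term independently with probability $\min(1,K^3c_e)$, and divide its coefficient by this probability. By (5), each random term is bounded by $R/K$. The matrix Chernoff inequality [22] shows that, with high probability, the resulting matrix $R'=P+\sum c'_ea_ea_e^T$ satisfies $R/2\preceq R'\preceq2R$. By the scalar inequality, both the number and the sum of its nonzero coefficients are at most $NK^{O(1)}$.

Compute (4) for each remaining constraint. Put $\tilde c_{\Pi,e'}=C\sum_ec'_e|\theta^e_{\Pi,e'}|$, with $C$ as in Theorem 2, and define

$$\|d\|_{\tilde R}^2=L\|d\|_{\operatorname{diag}P}^2+\min_{\text{extensions of }d}\ \sum_{(\Pi,e')}\tilde c_{\Pi,e'}(a_{e'},d^\Pi)^2.\tag{6}$$

By (2), (4) and the Cauchy–Schwarz inequality, $R'\preceq\tilde R$. Conversely, take the extension in which all copies of $i$ equal $d_i$. Then (2) and (5) give

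$$\tilde R\preceq\Big(L^2N+K^2\sum\tilde c_{\Pi,e'}\Big)R\preceq NK^{O(1)}R'.\tag{7}$$

To apply $\tilde R^{-1}$, minimize the quadratic form in (6), minus a linear form in $d$, over $d$ and its extension together. After identifying the copies that must agree, each variable occupies a connected subtree, and each term involves a single node. We can therefore eliminate variables from the leaves upwards, with a dense matrix of order $3|V(\Pi)|$ at node $\Pi$. Zero pivots are skipped. This is legitimate because the form is semidefinite and $d=0$ on its kernel.

By (3), the factorization costs $C\sum|V(\Pi)|^3\le N^{3/2}K^{O(1)}$. Each subsequent solve costs $NK^{O(1)}$.

By (7), $N^{1/2}K^{O(1)}$ Chebyshev iterations preconditioned by $\tilde R$ invert $R'$ up to a constant factor. Each costs $NK^{O(1)}$. Using this as a preconditioner for $R$, we reach the required accuracy in $O(\log M)$ outer iterations. □

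### 3.2 Sampling the constraints

We use a standard consequence of shallow cuttings [4]. Any $N$ points of $\mathbb R^3$ can be preprocessed in $O(N\log N)$ operations so that, given a halfspace containing $m$ of them, one finds in $O(\log^2N)$ operations a stored list of $O(m+1)$ points that includes these $m$.

**Proposition 2** *Let $z$ be interior and let $q\le C$ be a positive integer. Let $\zeta_1,\dots,\zeta_k\in\mathbb R^n$, with $k\le K^{O(1)}$ and all $|(a_e,\zeta_\nu)|\le K$. Put*

$$S_e=\frac1k\sum_\nu(a_e,\zeta_\nu)^{2q}.$$

*Suppose that $0\le m_e\le K^4S_e$, and that any given $m_e$ can be evaluated in $K^{O(1)}$ operations. Then one can draw independent Poisson variables with means $m_e$, and list the nonzero ones, in $K^{O(1)}(N+\sum S_e)$ operations with high probability.*

*Proof.* The sign constraints are treated one by one. For the others, let $t$ run over the powers of two in $[1/(2N),K]$, and set

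$$S'_e=N^{-2}+\frac1k\sum_\nu\sum_t(2t)^{2q}\,\mathbf 1\{|(a_e,\zeta_\nu)|\ge t\}.$$

Then $S_e\le S'_e$ and $\sum S'_e\le1+C\sum S_e$. We generate a Poisson process of intensity $K^4S'_e$, and keep each sample with probability $m_e/(K^4S'_e)$.

The constant term is sampled uniformly. For the other terms, fix $\nu$, $t$ and a sign, and put $z'=tz\mp\zeta_\nu$. The inequality $\pm(a_{ij},\zeta_\nu)\ge t$ means that $s_{ij}(z')\le0$. For fixed $i$, this is a halfspace query on the points $(x_j,u'_j)$, which do not depend on $i$.

Find the stored list for each $i$, and clean the lists of bounded length by inspection. Each list is then at most a constant factor longer than the set of valid indices $j\ne i$. Draw a Poisson number of uniform entries from it, and discard the invalid ones. We build $K^{O(1)}$ data structures in all. The total number of draws is Poisson with mean at most $CK^4\sum S'_e$. □

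## 4 Numerical solution

### 4.1 Weights and parameters

Set

$$h=K^{-4},\qquad q=\lceil100/\gamma\rceil,\qquad r=\lceil100\log M/\log1.01\rceil.$$

Thus $K^q\ge M^{100}$, $1.01^r\ge M^{100}$ and $r\ge q$.

A *state* consists of an interior point $z$, a quadratic function $f$ whose Hessian $P$ is a positive multiple of $\nabla^2f_0$, and a list of *atoms*. An atom $(e,\omega,\lambda)$ has a constraint $e$, a weight $\omega>0$ and a tag $\lambda>0$. Summing over the atoms of a given constraint, we put

$$w_e=\sum\omega,\qquad\beta_e=\sum\omega/\lambda,\qquad\mu_e=\sum\omega/\lambda^r.$$

These numbers vanish if $e$ has no atom. Define

$$F=f-\sum w_e\log s_e,\qquad H=P+\sum w_ea_ea_e^T,\qquad Q=P+\sum\beta_ea_ea_e^T.$$

The matrix $H$ is the Hessian of $F$ at $z$. The matrix $Q$ defines the *leverages* $\ell_e=\|a_e\|^2_{Q^{-1}}$. For all constraints, with or without atoms, set

$$\rho_e=\ell_e^q+\mu_e\ell_e^r,\qquad v_e=Q^{-1/2}a_e/\sqrt{\ell_e},$$

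so that $|v_e|=1$. Finally, let

$$\Phi=\sum_e\Big(\frac{\ell_e^q}q+\frac{\mu_e\ell_e^r}r\Big),\qquad W=n+\sum_ew_e,$$

$$g=\sum_e\rho_ea_e,\qquad G=\sum_e\rho_ev_ev_e^T,\qquad U^2=\|g\|_{H^{-1}}^2+\|G\|_F^2+W.$$

The algorithm adds weight to $e$ at a rate close to $\rho_e$ on average, with a time step close to $h/U$. The first part of the potential $\Phi$ keeps every leverage bounded. The second part keeps the leverage of an atom from rising much above its tag. The potential is never computed.

### 4.2 Algorithm

Start from the point $z^0$ given by $u_i=|x_i|^2$ and $p_i=2x_i$, where all $s_e\ge1$. Apply Theorem 2, and create an atom $(e,K^2,1)$ for each local constraint. Choose $t_0=2^{-O(L)}$ so small that $t_0\nabla f_0(0)$ and $t_0\nabla f_0(z^0)$ have norm at most $1$ with respect to $(t_0\nabla^2f_0)^{-1}$. Put

$$f=t_0f_0+\theta\,(g^0,\cdot),\qquad g^0=\sum w_ea_e-t_0\nabla f_0(z^0),\qquad\theta=1.$$

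The vector $g^0$ is now fixed, and $\nabla F(z^0)=0$. One iteration is as follows.

1. Draw $1/h$ independent centered Gaussian vectors $\zeta_\nu$ with covariance $Q^{-1}$. They define implicitly
$$\hat\ell_e=h\sum_\nu(a_e,\zeta_\nu)^2,\qquad\hat\rho_e=\frac{\hat\ell_e^q}{\Gamma_q}+\frac{\mu_e\hat\ell_e^r}{\Gamma_r},\qquad\lambda_e=\max(\hat\ell_e,1/K),$$
where $\Gamma_j=\prod_{i=0}^{j-1}(1+2ih)$.

2. Draw independent Poisson variables with means $\hat\rho_e/h$. Multiply them by $h$ to obtain $\tilde\rho_e$.

3. Let $\tilde g=\sum\tilde\rho_ea_e$ and $\tilde G=\sum\tilde\rho_e(\ell_e/\lambda_e)v_ev_e^T$. Compute a number $\tilde U$ within ten per cent of $(\|\tilde g\|_{H^{-1}}^2+\|\tilde G\|_F^2+W)^{1/2}$. Put $\alpha=h/\tilde U$.

4. Add an atom $(e,\alpha\tilde\rho_e,\lambda_e)$ whenever $\tilde\rho_e>0$. In the first phase, multiply $\theta$ by $1-\alpha$. In the second phase, multiply $f$ by $1+\alpha$. This changes $F$ into $F^+$.

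5. Keeping $H$ fixed, repeat $z\leftarrow z-H^{-1}\nabla F^+(z)$ a total of $O(\log M)$ times.

The first phase ends when $\theta\le2^{-c_1L}$. The second ends when $f$ has been multiplied by at least $2^{c_1L}$. Here $c_1$ is a large absolute constant. In particular, the sum of all the steps $\alpha$ is $O(L)$.

## 5 Convergence

Call a state *regular* if

$$\|\nabla F(z)\|_{H^{-1}}\le M^{-50},\qquad\Phi\le K^8N,\qquad W\le K^8N,$$

and every atom satisfies $\omega\ge M^{-40}$ and $1/K\le\lambda\le2K$.

**Theorem 3** *With probability at least $1-M^{-20}$, all states of the algorithm are regular, and it stops after at most $K^9\sqrt N$ iterations.*

We need three lemmas. We prove them with exact linear solves, and account for the errors of Proposition 1 at the end of the section.

**Lemma 2** *In a regular state,*

$$\ell_e\le K,\qquad\beta_e\ell_e\le1.01\,w_e,\qquad Q/K\preceq H\preceq2KQ,\qquad\|a_e\|_{H^{-1}}\le K,\tag{8}$$

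$$\sum\rho_e\le\min(K^9N,\sqrt n\,U),\qquad U\le K^{11}N.\tag{9}$$

*Moreover, step 4 changes $\nabla f(z)$ by $\alpha\phi$, where $\|\phi\|_{H^{-1}}\le C\sqrt W$.*

*Proof.* We have $\ell_e^q\le q\Phi\le K^q$. For each atom, $(\ell_e/\lambda)^r\le r\Phi/\omega\le M^{100}$, so $\ell_e\le1.01\lambda$. Together with the bounds on the tags, this proves (8). Then (9) follows from $\sum\rho_e\le r\Phi$ and $\sum\rho_e=\operatorname{tr}G\le\sqrt n\|G\|_F$.

The Cauchy–Schwarz inequality gives $\|\sum w_ea_e\|_{H^{-1}}\le\sqrt W$, hence $\|\nabla f(z)\|_{H^{-1}}\le2\sqrt W$. In the second phase $\phi=\nabla f(z)$, and we are done.

In the first phase $\phi=t_0\nabla f_0(z)-\nabla f(z)$. Note that $(a_e,z)=1$, and that $g^0+t_0\nabla f_0(z^0)$ is nonnegative on $Z$. Pairing $\nabla F(z)$ with $z$ therefore yields

$$\|z\|_P^2\le W+2\|z\|_P+\|z\|_H,\qquad\|z\|_H^2\le\|z\|_P^2+W.$$

Thus $\|t_0\nabla f_0(z)\|_{H^{-1}}\le\|z\|_P+1\le C\sqrt W$. □

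**Lemma 3** *In a regular state, with high probability, $|\hat\ell_e/\ell_e-1|\le C\sqrt{rh}$ for all $e$, and*

$$\|\tilde g-g\|_{H^{-1}}=o(U),\quad\|\tilde G-G\|_F\le0.02\|G\|_F+o(U),\quad\sum\tilde\rho_e\le2\sum\rho_e+U.\tag{10}$$

*Proof.*

*Step 1: the Gaussian error.* Let $\Xi$ be the standard Gaussian matrix with rows $Q^{1/2}\zeta_\nu$. Then $\chi_e=\hat\ell_e/\ell_e=h|\Xi v_e|^2$ is a normalized chi-square variable, with moments $\Gamma_j$. Its tail bound gives the first assertion, which implies $\hat\rho_e=(1+o(1))\rho_e$. Also $\mathbb E\hat\rho_e=\rho_e$.

A termwise bound is not enough for $g$, because its terms may cancel. Consider instead

$$\Psi(\Xi)=\sum\hat\rho_e\sqrt{\ell_e}\,v_e,\qquad\mathbb E\Psi=Q^{-1/2}g.$$

Put $Z_e=\sqrt{\chi_e}\,\partial\hat\rho_e/\partial\chi_e$. The gradient of $\chi_e$ with respect to $\Xi$ is $2h(\Xi v_e)v_e^T$. Therefore

$$\|D\Psi\|_F^2\le4hK\sum_{e,e'}Z_eZ_{e'}(v_e,v_{e'})^2.$$

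Now $0\le Z_e\le r\rho_e\max(1,\chi_e)^r$ and $\Gamma_{r^2}^{1/r}\le\exp(r^3h)$, so $\|Z_e\|_{L^r}\le3r\rho_e$. Since $\sum\rho_e\rho_{e'}(v_e,v_{e'})^2=\|G\|_F^2$, the inequalities of Minkowski and Hölder give

$$\big\|\,\|D\Psi\|_F\big\|_{L^r}\le6r\sqrt{hK}\,\|G\|_F.$$

Pisier's Gaussian Poincaré inequality [16] states that

$$\|\Psi-\mathbb E\Psi\|_{L^r}\le C\sqrt r\,\big\|\,\|D\Psi\|_F\big\|_{L^r}.$$

By Markov's inequality and (8), with probability at least $1-\exp(-r)$,

$$\Big\|\sum\hat\rho_ea_e-g\Big\|_{H^{-1}}\le Cr^{3/2}K\sqrt h\,U=o(U).$$

*Step 2: the sampling error.* Condition on $\Xi$. Bernstein's inequality in Hilbert space [15] extends to Poisson variables by approximation with Bernoulli sums. For any fixed vectors with $|y_e|\le1$, it gives with high probability

$$\Big|\sum(\tilde\rho_e-\hat\rho_e)y_e\Big|\le C\Big(\sqrt{rh\textstyle\sum\hat\rho_e}+rh\Big)\le C\sqrt{rh}\,U=o(U/K).$$

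Here we used (9) and $n\le U^2$. Apply this with $y_e=H^{-1/2}a_e/K$, with $y_e=\ell_ev_ev_e^T/(2\lambda_e)$, and with $y_e=1$. The first and last assertions of (10) follow. For the middle one, it remains to compare $\sum\hat\rho_e(\ell_e/\lambda_e)v_ev_e^T$ with $G$.

If $\ell_e\ge1/(1.01K)$, the two coefficients of $v_ev_e^T$ differ by at most $0.02\rho_e$. These matrices have nonnegative pairwise Frobenius products, so such terms contribute at most $0.02\|G\|_F$.

For the other constraints both coefficients lie in $[0,2\rho_e]$. Since $\mu_e\le K^rw_e$, the sum of their $\rho_e$ is at most $2N^2K^{-q}+1.01^{-r}W=o(1)$. □

**Lemma 4** *Suppose that the state is regular and that the conclusions of Lemma 3 hold. Then $h/2\le\alpha U\le2h$. The next point is interior and satisfies the first condition of regularity. Moreover,*

$$W^+-W\le3\alpha\sqrt n\,U,\qquad\Phi^+-\Phi\le-\tfrac18\alpha U^2+C\alpha W.\tag{11}$$

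*Proof.* The bounds on $\alpha U$ and on $W^+-W$ follow from (9) and (10).

*Step 1: the displacement.* By (8), a displacement of $H$-norm $O(h)$ changes every $s_e$ by a factor $1+O(Kh)$. The new atoms add to the Hessian a matrix bounded by $2K\alpha\|\tilde G\|_FQ\preceq CK^2hH$. Hence, throughout an $H$-ball of radius $O(h)$, the Hessian of $F^+$ lies between $(1-CK^2h)H$ and $(1+CK^2h)H$.

On this ball the map in step 5 is a contraction of ratio $O(K^{-2})$, and its first increment has norm $O(h)$. It therefore produces an interior point $z+d$ with the required residual, and

$$\|d-\alpha H^{-1}g\|_H\le C\alpha\sqrt W+o(h).\tag{12}$$

Put $\delta_e=(a_e,d)$, so that $|\delta_e|\le CKh$.

*Step 2: the change of $Q$.* We have $\sum\beta_e\ell_ev_ev_e^T\preceq I$. For any numbers $y_e$, expand the square below and use $2y_ey_{e'}\le y_e^2+y_{e'}^2$. With (8), this gives

$$\Big\|\sum\beta_e\ell_ey_ev_ev_e^T\Big\|_F^2\le\sum\beta_e\ell_ey_e^2\le1.01\sum w_ey_e^2.\tag{13}$$

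Write $Q^+=Q^{1/2}(I+Y)Q^{1/2}$. Since $a_e^+=a_e/(1+\delta_e)$,

$$Y=\alpha\tilde G+Y_0-2Y_1+Y_2,\qquad Y_1=\sum\beta_e\ell_e\delta_ev_ev_e^T.$$

The matrix $Y_0$ comes from the change of $P$, and satisfies $0\preceq Y_0\preceq\alpha I$. By (13), $\|Y_1\|_F\le1.005\|d\|_H$.

The remainder $Y_2$ has relative coefficients $O(\delta_e^2)$ on the old atoms and $O(\delta_e)$ on the new ones. Using (13) for the former, and nonnegativity of the Frobenius products for the latter, we get $\|Y_2\|_F\le CKh^2=o(h)$. As $\alpha\sqrt n\le2h$, it follows that $\|Y\|_F\le Ch$.

*Step 3: the potential.* We have

$$\log\frac{\ell_e^+}{\ell_e}=\log\frac{((I+Y)^{-1}v_e,v_e)}{(1+\delta_e)^2}=-(Yv_e,v_e)-2\delta_e+O(|Yv_e|^2+\delta_e^2),$$

which is $o(1/r)$. In particular $(\ell_e^+/\lambda_e)^r\le2$, so the new atoms contribute at most $W^+-W$ to $\Phi^+$. Expanding the other terms gives

$$\Phi^+-\Phi\le-\langle G,Y\rangle-2(g,d)+Cr\Big(\langle G,Y^2\rangle+\sum\rho_e\delta_e^2\Big)+W^+-W.$$

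Here $\langle G,Y^2\rangle\le Ch^2U$. By (8), $\sum\rho_e\delta_e^2\le K\|G\|_F\|d\|_Q^2\le CK^2h^2U$. The term with the factor $Cr$ is thus $o(hU)=o(\alpha U^2)$.

Write $\xi=\|g\|_{H^{-1}}$ and $\eta=\|G\|_F$. Using (10), (12) and $\langle G,Y_0\rangle\ge0$, we obtain

$$\frac{\Phi^+-\Phi}\alpha\le-\big(2\xi^2-2.01\,\xi\eta+0.98\,\eta^2\big)+CU\sqrt W+o(U^2).$$

The expression in parentheses is at least $\frac14(\xi^2+\eta^2)=\frac14(U^2-W)$. Young's inequality now gives (11). □

*Remark.* This last quadratic form is positive because the constant in (13) is close to $1$. This is the purpose of the tags and of the large exponent $r$. The bounded exponent $q$ is what allows Proposition 2 to sample the constraints that have no atoms.

*Proof of Theorem 3.* Initially, (4) with equal copies gives $|(a_e,d)|\le C\|d\|_Q/K$ for all $e$ and $d$. Hence $\ell_e\le1/K$ and $\Phi_0\le1$. By (3), $W_0\le2K^5N$. The initial state is regular.

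Suppose that Lemma 4 has applied to all iterations so far. Let $\Sigma$ be the sum of $\alpha U^2$ over them. Since $W$ increases and $\sum\alpha\le CL$, summing (11) gives

$$\Phi+\tfrac18\Sigma\le1+CLW,\qquad W\le W_0+C\sqrt{nL\Sigma}.$$

As $n\le W_0$, these inequalities imply

$$\Phi,\ W,\ \Sigma\le CL^3W_0\le K^8N.$$

The new atoms have tags in $[1/K,2K]$. By (9), their weights are at least $\alpha h\ge h^2/(2U)\ge M^{-40}$. So the next state is regular.

Every iteration has $\alpha U\ge h/2$. By the Cauchy–Schwarz inequality, the number of iterations is at most

$$\frac2h\sum\alpha U\le\frac Ch\sqrt{L\Sigma}\le K^9\sqrt N.$$

A union bound over these iterations completes the proof. □

*Proof of Theorem 1.*

*Accuracy.* In the last state, let $z^*$ minimize $f$ on $Z$, and put $S=\sum w_e(a_e,z^*)$. All terms of $S$ are nonnegative, and all nonzero weights are at least $M^{-40}$. Thus

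$$\|z-z^*\|_H\le\|z-z^*\|_P+\sqrt W+M^{20}S.$$

Using $\nabla f=\sum w_ea_e+\nabla F$, we find

$$f(z)-f(z^*)\le W-S+M^{-50}\|z-z^*\|_H-\tfrac12\|z-z^*\|_P^2\le3W.$$

At this point $f=t\,(f_0+\theta(g^0,\cdot)/t_0)$, with $t\ge2^{c_1L}t_0$ and $\theta\le2^{-c_1L}$. The quantities $W$, $|g^0|$, $1/t_0$ and $\|(\nabla^2f_0)^{-1}\|$ are at most $2^{O(L)}$, with exponents independent of $c_1$. For large $c_1$, strong convexity therefore puts $z$ within $2^{-L-1}$ of the minimizer of $f_0$ on $Z$. We return its $u$-component, which belongs to $\mathcal C$.

*Cost.* By (9) and (10), an iteration adds at most $\sum\tilde\rho_e/h\le NK^{O(1)}$ atoms. There are thus never more than $N^{3/2}K^{O(1)}$ atoms. By (8), Proposition 1 applies to both $H$ and $Q$.

The matrix $B$ and the atoms give an explicit factorization $Q=E^TE$. We draw each $\zeta_\nu$ by applying $Q^{-1}E^T$ to a standard Gaussian vector.

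In step 2, the part of $\hat\rho_e$ containing $\mu_e$ is sampled by scanning the atoms. Proposition 2 handles the other part, since $\hat\ell_e^q\le S_e$ by Jensen's inequality. With high probability all $(a_e,\zeta_\nu)^2\le Cr\ell_e\le K^2$, and then $\sum S_e\le(Cr)^qq\Phi\le NK^{O(1)}$.

For step 3, let $\Delta=\sum(\tilde\rho_e/\lambda_e)a_ea_e^T$, and let $\zeta$ be a fresh Gaussian vector of covariance $Q^{-1}$. The variable $\|\Delta\zeta\|_{Q^{-1}}^2$ is a nonnegative combination of independent squared Gaussians, with mean $\|\tilde G\|_F^2$. An average of $K$ copies has the required accuracy with high probability.

The solves have relative error $M^{-100}$. With high probability this changes each $\hat\ell_e$ and $\hat\rho_e$ by a factor $1+O(M^{-90})$, which contributes $o(1)$ to the estimates of Lemma 3. In step 5 it adds $O(M^{-100})$ to the contraction ratio. The preceding proofs are unaffected.

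An iteration therefore costs $N^{3/2}K^{O(1)}$ operations. The total is $N^2K^{O(1)}$, which is $N^{2+O(\gamma)}L^{O(1)}$. Choose $\gamma$ small in terms of $\varepsilon$, and abort any run that exceeds this budget. The total failure probability is less than $1/N$. □

## 6 Finite element problems

Let $\Omega$ be a fixed convex polygon with a regular quasiuniform triangulation, and let $X$ be the set of its $N$ nodes. We identify vectors with continuous piecewise affine functions. Assume that $L\ge\log_2N$, that the coordinates of the nodes are rational with a common denominator at most $2^L$, and that the load vector is given and bounded by $2^L$.

**Corollary 4** *With probability at least $1-1/N$, an admissible vector within $2^{-L}$ of the discrete minimizer can be computed in $O(N^{2+\varepsilon}L^c)$ operations for each of the following problems:*

1. *the $H^1$ projection, which minimizes $\frac12\int_\Omega(|\nabla u|^2+u^2)+(b,u)$ on $\mathcal C_X$;*
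2. *the $H_0^1$ projection, which minimizes $\frac12\int_\Omega|\nabla u|^2+(b,u)$ over the elements of $\mathcal C_X$ vanishing on $\partial\Omega$;*
3. *the monopolist's problem on a rectangle with sides parallel to the axes, which minimizes $\int_\Omega(\frac12|\nabla u|^2-x\cdot\nabla u+u)$ over the nonnegative elements of $\mathcal C_X^\uparrow$.*

*The implied constant depends on $\varepsilon$, on $\Omega$ and on the mesh regularity.*

*Proof.* Dilating and translating $X$ does not change the cones, and the element matrices give a sparse factor $B$. We verify (2) with a constant multiple of $L$ in place of $L$. In this proof, $C$ may also depend on $\Omega$ and the mesh regularity.

For the first problem, the standard bounds $I/(CN)\preceq A\preceq CI$ and $1/C\le D_{ii}\le C$ suffice.

For the second, replace the boundary condition by the penalty $\tau\sum_{x_i\in\partial\Omega}u_i^2$, with $\tau\ge1$. Friedrichs' inequality gives $D/(CN)\preceq A\preceq CD$, uniformly in $\tau$. The penalized minimizer is bounded by $2^{O(L)}$ independently of $\tau$, and its boundary values are at most $2^{O(L)}\tau^{-1/2}$ in absolute value.

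Given $u\in\mathcal C_X$, let $\eta$ be its largest absolute boundary value. Define $u'_i=0$ at boundary nodes and $u'_i=u_i-\eta$ at interior nodes. Then $u'\in\mathcal C_X$. Indeed, if $\varphi$ is a polyhedral convex extension of $u$, then $u'$ is the restriction of $\max(\varphi-\eta,-R\operatorname{dist}(\cdot,\partial\Omega))$ for large $R$.

Applied to the penalized minimizer, this correction gives an admissible vector whose energy exceeds the constrained minimum by at most $2^{O(L)}\tau^{-1/2}$. Take $\tau=2^{CL}$ with $C$ large. Since the energy is strongly convex on the admissible set and $u\mapsto u'$ is Lipschitz, it suffices to apply the same correction to the output of Theorem 1.

For the third problem, let $x_1$ be the lower left corner. Subtracting a positive constant lowers the energy, so the minimizer has $u_1=0$. It therefore also minimizes $J(u-u_1\mathbf 1)+\frac12u_1^2$ on $\mathcal C_X^\uparrow$. The planar discrete Sobolev inequality

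$$\max_i|u_i-u_1|^2\le C\log N\int_\Omega|\nabla u|^2$$

shows that the Hessian of this function is bounded below by $I/(CN\log N)$. Theorem 1 applies, and we return $u-u_1\mathbf 1$. □

## References

1. N. E. Aguilera, P. Morin, Approximating optimization problems over convex functions. Numer. Math. **111**, 1–34 (2008)
2. E. G. Boman, B. Hendrickson, Support theory for preconditioning. SIAM J. Matrix Anal. Appl. **25**, 694–717 (2003)
3. G. Carlier, T. Lachand-Robert, B. Maury, A numerical approach to variational problems subject to convexity constraint. Numer. Math. **88**, 299–318 (2001)
4. T. M. Chan, K. Tsakalidis, Optimal deterministic algorithms for 2-d and 3-d shallow cuttings. Discrete Comput. Geom. **56**, 866–881 (2016)
5. S. Dong, G. Goranci, L. Li, S. Sachdeva, G. Ye, Fast algorithms for separable linear programs. Proc. SODA (2024)
6. I. Ekeland, S. Moreno-Bromberg, An algorithm for computing solutions of variational problems with global convexity constraints. Numer. Math. **115**, 45–69 (2010)
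7. H. Jiang, Y. T. Lee, Z. Song, S. C. Wong, An improved cutting plane method for convex optimization, convex-concave games, and its applications. Proc. STOC (2020)
8. Y. T. Lee, A. Sidford, Path finding methods for linear programming. Proc. FOCS (2014)
9. Y. T. Lee, A. Sidford, Efficient inverse maintenance and faster algorithms for linear programming. Proc. FOCS (2015)
10. R. J. Lipton, D. J. Rose, R. E. Tarjan, Generalized nested dissection. SIAM J. Numer. Anal. **16**, 346–358 (1979)
11. R. J. Lipton, R. E. Tarjan, Applications of a planar separator theorem. SIAM J. Comput. **9**, 615–627 (1980)
12. Q. Mérigot, É. Oudet, Handling convexity-like constraints in variational problems. SIAM J. Numer. Anal. **52**, 2466–2487 (2014)
13. J.-M. Mirebeau, Adaptive, anisotropic and hierarchical cones of discrete convex functions. Numer. Math. **132**, 807–853 (2016)
14. A. M. Oberman, A numerical method for variational problems with convexity constraints. SIAM J. Sci. Comput. **35**, A378–A396 (2013)
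15. I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22**, 1679–1706 (1994)
16. G. Pisier, Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis, Lecture Notes in Math. 1206, 167–241. Berlin: Springer 1986
17. J.-C. Rochet, P. Choné, Ironing, sweeping, and multidimensional screening. Econometrica **66**, 783–826 (1998)
18. E. Seijo, B. Sen, Nonparametric least squares estimation of a multivariate convex regression function. Ann. Statist. **39**, 1633–1657 (2011)
19. A. Senapati, J. Blanchet, Convex regression at scale: geometry-preserving constraint sparsification. arXiv:2611.01744 (2026)
20. D. A. Spielman, N. Srivastava, Graph sparsification by effective resistances. SIAM J. Comput. **40**, 1913–1926 (2011)
21. M. Thorup, Compact oracles for reachability and approximate distances in planar digraphs. J. ACM **51**, 993–1024 (2004)
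22. J. A. Tropp, User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
23. P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets. Math. Programming **73**, 291–341 (1996)
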